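# The communication cost of clustering dynamic networks via mirror distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The DNCMD algorithm of Zheng et al. (2024) clusters dynamic networks by their Euclidean mirrors. In its distributed form, each snapshot sends an $n\times d$ embedding to a central node. We ask how few bits suffice for exact recovery at mirror separation of order $n^{-1/2}$, and find that the answer depends on the shape of the mirror.

We study three networks in two clusters, with a fixed number of time points and shared randomness. The snapshots are well-conditioned random dot product graphs with degrees of order $\Delta\ge\log n$. The mirrors have the scale of the latent positions, lie near a given full-dimensional shape, and describe the dynamics up to the embedding error.

If the shape lies on no quadric, $O(\log\Delta)$ bits suffice; for $d\ge2$ we also require a mirror point inside the convex hull of the others. If the shape lies on a quadric, every interactive protocol needs $\Omega(\sqrt\Delta/\log\Delta)$ bits. If it lies on two hyperplanes, the cost is $\Theta(\Delta)$. For one-dimensional latent positions and mirrors, we also determine the cost for less exact mirrors, up to a logarithmic factor.

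*Keywords:* multiple dynamic networks, cluster analysis, communication complexity, true complexity

## 1 Introduction

The Euclidean mirror of Athreya et al. (2025) represents a time series of networks by a curve in a low-dimensional space. Recent work treats multiscale versions (Ezoe and Hisano, 2026) and misaligned vertices (Chen et al., 2026). Zheng et al. (2024) cluster dynamic networks by the Procrustes distances between their mirrors. They prove exact recovery at separation $\omega(n^{-1/2})$ when the mirrors have the scale of the latent positions. They also observe that their algorithm saves communication when snapshots are stored on different machines, since each machine sends only $nd$ numbers. In this paper we study how far that saving can be pushed.

A small example shows why the shape of the mirror matters. Suppose machine $t$ holds $x_t=x_0+\mu_tv\in\mathbb R^n$. One common random projection reveals the scalars $\mu_t$ up to an affine map, so only the scale of the mirror is missing. Each machine can also send $\|x_t\|^2$, which is a quadratic in $\mu_t$ with leading coefficient $\|v\|^2$. If $\mu_t$ takes three values, these two numbers per machine determine all distances. If it takes only two values, as for a single abrupt change, they do not. For mirrors of higher dimension, the corresponding obstruction is a quadric through all the mirror points.

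We prove that this obstruction binds every protocol. For one-dimensional latent positions, this gives a complete classification of mirror shapes into those with at most logarithmic cost and those with polynomial cost.

We know of no earlier communication bounds for mirrors. Distances between arbitrary unit vectors can be estimated to accuracy $\epsilon$ with $O(\epsilon^{-2})$ bits (Charikar, 2002), and this is optimal (Chakrabarti and Regev, 2012; Rao and Yehudayoff, 2022). Indyk and Wagner (2022) treat compression by one encoder that sees all points. Li et al. (2006) use norms to reduce the variance of random projections, which leaves the order $\epsilon^{-2}$ unchanged. Our upper bound reduces the order to $\log(1/\epsilon)$ for mirrors that avoid quadrics.

That bound draws on several older ideas. Squared norms of collinear vectors appear in the Behrend-type protocol of Chandra et al. (1983). Upgrading an affine reconstruction to a metric one goes back to Tomasi and Kanade (1992), and the quadric obstruction is familiar in rigidity theory (Connelly, 2005). Our decoder resembles maximum variance unfolding (Weinberger and Saul, 2006).

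The lower bound for general quadrics needs other tools. If five or more points of a circle are divided between two parties, one party's points span the plane, so the usual two-party reduction fails. We use instead the theory of true complexity of linear forms (Gowers and Wolf, 2010). Manners (2021) proves polynomial bounds there, but lists eight points on a conic as a case beyond his methods (his Example 1.1.9). We need such a bound only for quadratic phases, and we reduce that case to his theorem by a dilation argument. The use of dual functions to lower degrees follows Peluse (2019) and Manners.

The paper is organized as follows. Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the supplementary material.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and let $\mathcal O_d$ be the orthogonal group. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors, and $C$ denotes a constant that may change between lines. A function is 1-bounded if its modulus is at most one. Expectations over finite sets are uniform.

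## 2 Model

We observe $m$ dynamic networks with $n$ vertices and $T$ time points. Snapshot $A^{(i)}_t$ is a random dot product graph with latent positions $X^{(i)}_t\in\mathbb R^{n\times d}$. Its edges are independent, with probabilities $P^{(i)}_t=X^{(i)}_tX^{(i)\top}_t$. We drop $i$ when discussing one network. For a constant $C_0$ and a known sparsity factor $\rho$, we assume throughout that

$$
\max_{u,v}(P_t)_{uv}\le C_0\rho\le1,\qquad \lambda_d(P_t)\ge n\rho/C_0,\qquad n\rho\ge\log n. \tag{2.1}
$$

These are essentially the conditions of Zheng et al., with an added entrywise bound on $P_t$. The relative error of the spectral embedding is of order

$$\delta_n=(n\rho)^{-1/2}.$$

**Definition 1 (Mirror and shape).** Let
$$D_{st}=n^{-1/2}\min_{O\in\mathcal O_d}\|X_sO-X_t\|_F,\qquad B=-\tfrac12JD^{\circ2}J,$$
where $J=I-\mathbf 1\mathbf 1^\top/T$ and $D^{\circ2}$ is the entrywise square. Suppose $\lambda_r(B)>0$. The *mirror* $M\in\mathbb R^{T\times r}$ consists of the $r$ leading eigenvectors of $B$, scaled by the square roots of their eigenvalues. The *shape* is $\mu=M/\sqrt\rho$, with rows $\mu_t$. The network has *residual at most* $\sigma$ if

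$$\big|D_{st}^2/\rho-\|\mu_s-\mu_t\|^2\big|\le\sigma^2\quad\text{for all }s,t.$$

For fixed $T$, the requirement of Zheng et al. that the discarded eigenvalues of $B$ be small, read in modulus, amounts to $\sigma^2\lesssim\delta_n$.

**Definition 2 (Quadric gap and depth).** Let $\ell_t=(1,\mu_t)\in\mathbb R^{r+1}$. The shape *lies on a quadric* if some nonzero symmetric $H$ has $\ell_t^\top H\ell_t=0$ for all $t$. The *quadric gap* $\kappa(\mu)$ is the largest $\kappa$ such that

$$\kappa\max_{s,t}|\ell_s^\top H\ell_t|\le\max_t|\ell_t^\top H\ell_t|\quad\text{for all symmetric }H.$$

The *depth* $w(\mu)$ is the largest $w$ such that some row of $\mu$ is a convex combination of all rows with every weight at least $w$.

For shapes of rank $r$, the gap is continuous, is at most one, and vanishes exactly on shapes that lie on a quadric. If some row is interior to the convex hull of the rows, the depth is bounded away from zero near $\mu$.

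As in Zheng et al., networks in the same cluster have the same $D$, and networks in different clusters satisfy

$$
D^\star_{ij}:=T^{-1/2}\min_{O\in\mathcal O_r}\|M^{(i)}O-M^{(j)}\|_F\ge c=\epsilon\sqrt\rho. \tag{2.2}
$$

The separation $c\asymp n^{-1/2}$ corresponds to $\epsilon\asymp\delta_n$.

Each snapshot is held by its own machine. In a *protocol*, the machines write bits on a common board, possibly interactively, using free shared randomness. The central node outputs a partition from the board and that randomness. The cost is the largest number of bits written on any input.

**Definition 3 (Communication cost).** Take $m=3$ networks in two clusters. Let $\mathcal U$ be a set of shapes. Then $\mathsf{Com}(\mathcal U,\sigma,\epsilon)$ is the least cost of a protocol that recovers the partition with probability at least $3/4$ whenever (2.1) and (2.2) hold, every residual is at most $\sigma$, and every shape lies in $\mathcal U$ up to an orthogonal transformation.

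## 3 Algorithm

A short random sketch distorts the inner product on the span of the latent positions. Each machine knows the correct inner product on its own column space and reports it. The central node then takes, for each pair of times, the largest distance consistent with these reports.

**Algorithm 1.** The inputs are a sketch size $k$, a tolerance $\tau\le1$ and a failure level $\gamma\in(0,1)$. Put $L=\log(2mT/\gamma)$ and $\alpha=\sqrt{L/k}$. Let $S\in\mathbb R^{k\times n}$ be shared, with independent $N(0,1/k)$ entries, and let $C_1$ be a large constant.

*Step 1: Messages.* Each machine computes the $d$-dimensional adjacency spectral embedding $\hat X_t$ and sets $\hat Z_t=\hat X_t/\sqrt{n\rho}$. It sends roundings $Y_t$ of $S\hat Z_t$ and $\Lambda_t$ of $\hat Z_t^\top\hat Z_t$, each with Frobenius error at most $\alpha\tau$. Entries exceeding a large constant are truncated.

*Step 2: Mirrors.* For each network, let $\mathcal G$ be the set of symmetric $k\times k$ matrices $G$ with

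$$\|G-I\|\le C_1\alpha,\qquad \|Y_t^\top GY_t-\Lambda_t\|\le C_1\alpha\tau\quad\text{for all }t.$$

Compute

$$\tilde D_{st}^2=\rho\Big(\operatorname{tr}\Lambda_s+\operatorname{tr}\Lambda_t-2\min_{G\in\mathcal G}\|Y_s^\top GY_t\|_*\Big).$$

Form $\tilde M$ from $\tilde D^{\circ2}$ as in Definition 1, replacing negative eigenvalues by zero.

*Step 3: Clustering.* Apply single-linkage clustering to the distances (2.2) between the $\tilde M^{(i)}$.

The protocol has one round, and each machine sends $O(k\log(2k/\tau))$ bits. The minimization in Step 2 is a semidefinite program whose size does not involve $n$.

## 4 Theoretical Results

We begin with the accuracy of Algorithm 1, for arbitrary $m$ and $T$. For a network with residual at most $\sigma$, put $\sigma_*=\sigma$ if $d=1$. If $d\ge2$, put $\sigma_*=\sigma/w(\mu)$, which is infinite when the depth is zero.

**Theorem 1.** Fix $a>0$ and assume (2.1), with $n$ large. Suppose $k\ge CL$, and that every network has $\kappa(\mu)>0$ and $\sigma_*+\delta_n\le\tau\le1$. With probability at least $1-\gamma-mTn^{-a}$, every network satisfies

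$$
\max_{s,t}|\tilde D_{st}^2-D_{st}^2|\lesssim\rho\eta,\qquad
\frac1{\sqrt T}\min_{O\in\mathcal O_r}\|\tilde MO-M\|_F\lesssim\frac{T^{1/2}\rho\,\eta}{\lambda_r^{1/2}(B)}, \tag{4.1}
$$

where

$$\eta=\delta_n+\sigma_*^2+\frac{\tau}{\kappa(\mu)}\sqrt{\frac Lk}.$$

The constants depend only on $d,r,C_0,a$.

If $\sigma_*\lesssim\delta_n$ and $\kappa\asymp1$, we may take $k\asymp L$ and $\tau\asymp\delta_n$. The mirror bound becomes $T^{1/2}(n\rho)^{1/2}/(n\lambda_r^{1/2}(B))$. This is the bound in Theorem 4 of Zheng et al., obtained from $O(L)$ numbers per snapshot instead of $nd$.

Without conditions on the shape, a standard sign sketch gives the following.

**Proposition 1.** Assume (2.1), with $n$ large, and residuals at most $\sigma$. A one-round protocol with $O(k)$ bits per machine satisfies (4.1), with the same probability, for $\eta=\delta_n+\sigma^2+\sqrt{L/k}$.

Our main result shows that the quadric condition in Theorem 1 reflects a limit on all protocols.

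**Theorem 2.** Fix $d,r,T$ and a centered shape $\mu^0\in\mathbb R^{T\times r}$ of rank $r$. Let $C_0$ be large enough in terms of these, and let $\mathcal U$ be any sufficiently small fixed ball around $\mu^0$. There are $C_2,\epsilon_0>0$ such that the following hold for $C_2\delta_n\le\epsilon\le\epsilon_0$ and $0\le\sigma\le\epsilon$.

**(a)** Suppose $\mu^0$ lies on no quadric. If $d\ge2$, suppose also that some row of $\mu^0$ is interior to the convex hull of the rows. Then
$$\mathsf{Com}(\mathcal U,\sigma,\epsilon)\lesssim\log(1/\epsilon).$$

**(b)** If $\mu^0$ lies on a quadric, then
$$\frac{1}{\epsilon\log(1/\epsilon)}\lesssim\mathsf{Com}(\mathcal U,\sigma,\epsilon)\lesssim\frac1{\epsilon^2}.$$

**(c)** If the rows of $\mu^0$ lie on a union of two affine hyperplanes, then
$$\mathsf{Com}(\mathcal U,\sigma,\epsilon)\asymp\epsilon^{-2}.$$

The constants may depend on $d,r,T,C_0,\mathcal U$, but not on $n,\rho,\sigma,\epsilon$.

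The upper bounds use one round. The lower bounds allow any interaction, and hold even if each machine is given its true latent positions. At $\epsilon\asymp\delta_n$, the three cases give $O(\log(n\rho))$, $\Omega(\sqrt{n\rho}/\log(n\rho))$ and $\Theta(n\rho)$ bits.

The hard shapes are natural ones. A single abrupt change ($r=1$) and a single change of direction ($r=2$) fall under (c). Circular motion and uniform acceleration in the plane fall under (b). A one-dimensional mirror with at least three distinct values falls under (a), for every $d$.

**Remark 1 (The number of time points).** The error rates in Propositions 1 and 2 of Zheng et al. do not improve with $T$. The communication cost, however, has a threshold in $T$. Symmetric matrices $H$ form a space of dimension $\binom{r+2}2$, so every shape lies on a quadric when $T<\binom{r+2}2$, and almost none does otherwise. For $d=1$, $r=2$ and a generic shape, five time points require polynomially many bits, while six require at most logarithmically many.

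### 4.1 Theoretical results for approximate mirrors

We now allow larger residuals, and let the gap tend to zero. We take $d=r=1$, as in the simulation model of Zheng et al. Let $\mathcal U_\kappa$ be the set of centered $\mu\in\mathbb R^T$ with $\kappa(\mu)\ge\kappa$ and $1/2\le\|\mu\|\le2\sqrt T$.

**Theorem 3.** Let $d=r=1$, fix $T\ge3$, and let $C_0$ be large enough. There are $C_2,c_2,\epsilon_0>0$ such that, whenever $C_2\delta_n\le\epsilon\le\epsilon_0$, $\epsilon\le\sigma\le c_2\sqrt\epsilon$ and $0<\kappa\le1/16$,

$$
\frac{\min\{1,\sigma^2/\kappa^2\}}{\epsilon^2}\ \lesssim\ \mathsf{Com}(\mathcal U_\kappa,\sigma,\epsilon)\ \lesssim\ \frac{\min\{1,\sigma^2/\kappa^2\}}{\epsilon^2}\log\frac1\epsilon .
$$

The constants depend only on $T$ and $C_0$.

In particular, take the largest residual permitted by Zheng et al., $\sigma^2\asymp\delta_n$, with $\epsilon\asymp\delta_n$ and $\kappa\asymp1$. The optimal cost is then $\sqrt{n\rho}$ up to a logarithmic factor.

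## 5 Conclusion and Discussion

The messages of DNCMD can be shortened from $nd$ numbers to $O(n\rho)$ bits, for fixed $m$ and $T$, without loss in the order of the separation. This is optimal in the worst case. For accurate mirrors, an exponential further saving is impossible near a quadric. It is possible near every other shape when $d=1$, and near every other shape with an interior point when $d\ge2$.

Two questions remain open. For an irreducible quadric such as a circle, Theorem 2(b) leaves a gap between roughly $\epsilon^{-1}$ and $\epsilon^{-2}$. For $d\ge2$, we do not know whether the interior point in Theorem 2(a) is necessary. Our results also concern only separations $c\gtrsim n^{-1/2}$, and make no claim that this separation is statistically optimal.

---

# Supplementary Material

## A Proof of Main Results

### A.1 Proof of Theorem 1

Put $Z_t=X_t/\sqrt{n\rho}$. Then $\|Z_t\|_F^2\le C_0$ and

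$$D_{st}^2/\rho=\|Z_s\|_F^2+\|Z_t\|_F^2-2\|Z_s^\top Z_t\|_*. \tag{A.1}$$

We use two known bounds. Under (2.1), Theorem 5.2 of Lei and Rinaldo (2015) gives $\|A_t-P_t\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-a}$. For matrices $X',X$ of equal size, with $X$ of full column rank, Lemma 5.4 of Tu et al. (2016) gives

$$\min_O\|X'O-X\|_F\le2\|X'X'^\top-XX^\top\|_F/\sigma_{\min}(X). \tag{A.2}$$

By Weyl's inequality, $\|\hat X_t\hat X_t^\top-P_t\|_F\le2\sqrt{2d}\,\|A_t-P_t\|$. Hence, with probability at least $1-mTn^{-a}$, all snapshots satisfy

$$\min_O\|\hat Z_tO-Z_t\|_F\lesssim\delta_n. \tag{A.3}$$

Condition on graphs for which this holds.

Step 2 is unchanged when $(Y_t,\Lambda_t)$ is replaced by $(Y_tO_t,O_t^\top\Lambda_tO_t)$ with $O_t$ orthogonal. We may therefore align the $Z_t$ as in Lemma A.1 below, and align each $\hat Z_t$ to $Z_t$. Then

$$\hat Z_t=F(\ell_t)+R_t,\qquad\|R_t\|_F\lesssim\tau,\qquad\|F(\ell_t)\|_F\lesssim1,$$

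where $F$ is linear and all columns of its values lie in a subspace $U$ of dimension at most $d(r+1)$.

Let $U_{st}$ be spanned by $U$ and the columns of $R_s,R_t$. The singular values of $S$ on a fixed $q$-dimensional subspace lie within $(\sqrt q+u)/\sqrt k$ of one, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u^2=4L$ and use a union bound. With probability at least $1-\gamma$, for all networks and all $s,t$,

$$|x^\top(S^\top S-I)y|\le C\alpha\|x\|\|y\|\qquad(x,y\in U_{st}). \tag{A.4}$$

On this event no truncation occurs in Step 1.

*A feasible point.* Let the columns of $\Pi$ be an orthonormal basis of $U$. Put $W=S\Pi$ and

$$G^*=I+W\big[(W^\top W)^{-2}-(W^\top W)^{-1}\big]W^\top.$$

Then $W^\top G^*W=I$, and $\|G^*-I\|\lesssim\alpha$ by (A.4). So the bilinear form $S^\top G^*S-I$ vanishes on $U\times U$ and has norm $O(\alpha)$ on $U_{st}\times U_{st}$. Including the rounding errors, we obtain

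$$\|Y_s^\top G^*Y_t-\hat Z_s^\top\hat Z_t\|\lesssim\alpha\tau\quad\text{for all }s,t. \tag{A.5}$$

Thus $G^*\in\mathcal G$ if $C_1$ is large. With (A.3), this gives

$$\min_{G\in\mathcal G}\|Y_s^\top GY_t\|_*\le\|Z_s^\top Z_t\|_*+C\eta.$$

*All feasible points.* Let $G\in\mathcal G$ and $E=G-G^*$, so that $\|E\|\lesssim\alpha$. Define a symmetric matrix $H$ by

$$\ell^\top H\ell'=\operatorname{tr}\big[(SF(\ell))^\top E\,SF(\ell')\big].$$

Since $\|Y_t-SF(\ell_t)\|_F\lesssim\tau$, we have

$$|\operatorname{tr}(Y_s^\top EY_t)-\ell_s^\top H\ell_t|\lesssim\alpha\tau.$$

Both $G$ and $G^*$ are feasible, so $|\ell_t^\top H\ell_t|\lesssim\alpha\tau$ for every $t$. Definition 2 then gives $|\ell_s^\top H\ell_t|\lesssim\alpha\tau/\kappa(\mu)$ for all $s,t$. By (A.5), (A.3) and Lemma A.1,

$$\|Y_s^\top GY_t\|_*\ge\operatorname{tr}(Y_s^\top GY_t)\ge\operatorname{tr}(Z_s^\top Z_t)-C\eta\ge\|Z_s^\top Z_t\|_*-C\eta .$$

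Also $|\operatorname{tr}\Lambda_t-\|Z_t\|_F^2|\lesssim\eta$. The first bound in (4.1) now follows from (A.1).

*The mirror.* Let $\tilde B=-\frac12J\tilde D^{\circ2}J$. The mirror is centered and has residual at most $\sigma$, so $\|\tilde B-MM^\top\|_F\lesssim T\rho\eta$. The matrix $\tilde M\tilde M^\top$ is a nearest positive semidefinite matrix of rank at most $r$ to $\tilde B$. Hence $\|\tilde M\tilde M^\top-MM^\top\|_F\lesssim T\rho\eta$, and (A.2) gives the second bound. $\square$

**Lemma A.1.** The $Z_t$ can be multiplied by orthogonal matrices so that

$$\|Z_s^\top Z_t\|_*-\operatorname{tr}(Z_s^\top Z_t)\lesssim\sigma_*^2,\qquad\|Z_t-F(\ell_t)\|_F\lesssim\sigma_*,$$

where $F$ is a linear map whose values are linear combinations of $r+1$ of the $Z_t$.

*Proof.* Put
$$e_{st}=\|Z_s-Z_t\|_F^2-D_{st}^2/\rho=2\big(\|Z_s^\top Z_t\|_*-\operatorname{tr}Z_s^\top Z_t\big)\ge0.$$
If $d=1$, the nonzero entries of each $Z_t$ have one sign, because $P_t$ is entrywise nonnegative. Choosing that sign positive gives $e_{st}=0$.

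For $d\ge2$ we use the argument behind the inequality of Lang and Schroeder (1997). Write $\mu_p=\sum_tw_t\mu_t$ with weights $w_t\ge w(\mu)$ summing to one, and align every $Z_t$ optimally to $Z_p$. Any vectors $x_t$ satisfy

$$\tfrac12\sum_{s,t}w_sw_t\|x_s-x_t\|^2=\sum_tw_t\|x_t-x_p\|^2-\Big\|\sum_tw_tx_t-x_p\Big\|^2 .$$

Apply this to the $Z_t$, and to the $\mu_t$, for which the last term vanishes. Subtracting and using the residual bound gives $\sum_{s,t}w_sw_te_{st}\le3\sigma^2$. So $e_{st}\le3\sigma_*^2$.

In both cases, $\|Z_s-Z_t\|_F^2$ is within $4\sigma_*^2$ of $\|\mu_s-\mu_t\|^2$. Choose $r+1$ rows of $\mu$ spanning a simplex of largest volume, and let $F$ send the corresponding $\ell_t$ to $Z_t$. By Cramer's rule, all rows have barycentric coordinates of modulus at most one. Thus $Z_t-F(\ell_t)=\sum_uc_uZ_u$, where $\sum c_u=0$, $\sum c_u\mu_u=0$ and $\sum|c_u|\le r+2$. Therefore

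$$\Big\|\sum_uc_uZ_u\Big\|_F^2=-\tfrac12\sum_{u,v}c_uc_v\|Z_u-Z_v\|_F^2\le2(r+2)^2\sigma_*^2,$$

because the same sum with $\mu$ in place of $Z$ vanishes. $\square$

### A.2 Proof of Proposition 1

For each column of $\hat Z_t$, the machine sends its norm to accuracy $k^{-1/2}$ and the signs of its $k$ projections under $S$. For two columns, each pair of signs disagrees with probability equal to their angle divided by $\pi$ (Charikar, 2002).

By Hoeffding's inequality and a union bound, all angles within each network are estimated to $O(\sqrt{L/k})$ with probability at least $1-\gamma$. So are all entries of the matrices $\hat Z_s^\top\hat Z_t$. Now use (A.1), (A.3) and the last step of the proof of Theorem 1. $\square$

### A.3 Proof of Theorem 2

**Upper bounds.** On a small ball $\mathcal U$ we have $\lambda_r(B)\asymp\rho$. If $\eta$ is a small enough multiple of $\epsilon$, then (4.1) puts every estimated mirror within $c/8$ of the true one. By the triangle inequality, estimated distances are at most $c/4$ within clusters and at least $3c/4$ between clusters. Single linkage then recovers the partition.

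Take $\gamma=1/8$. Proposition 1 achieves such an $\eta$ with $k\asymp\epsilon^{-2}$, which gives the upper bounds in (b) and (c). In case (a), the gap is bounded below on $\mathcal U$, and so is the depth if $d\ge2$. Theorem 1 then applies with $\tau\asymp\epsilon$ and $k$ a large constant. This proves (a).

**A family of networks.** Suppose $(r+1)N\le n/(2d)$. Given bounded points $\mu_t\in\mathbb R^r$ and vectors $y_t\in[-1,1]^N$, we construct $X_t$ from $(\mu_t,y_t)$ alone so that (2.1) holds and

$$D_{st}^2/\rho=\|\mu_s-\mu_t\|^2+\|y_s-y_t\|^2/N. \tag{A.6}$$

Split the vertices into $d$ nearly equal groups, and support column $j$ of $X_t$ on group $j$. In the first group choose $(r+1)N$ disjoint cells of a common size $g\asymp n/N$. Assign to the cells the entries of $(\mu_{t1}\mathbf 1_N,\dots,\mu_{tr}\mathbf 1_N,y_t)$. On a cell with entry $x$, the first column equals $\sqrt\rho\,(b+x\sqrt{n/(gN)})$, where the constant $b$ keeps the bracket at least one. All other supported entries equal $\sqrt\rho$.

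Each $X_s^\top X_t$ is diagonal and positive definite, so the optimal alignment is the identity. This gives (A.6), and (2.1) holds for large $C_0$.

Suppose now that $\mu$ is centered of rank $r$, that $y_t=y_0+W\mu_t$, and that all entries of the $y_t$ are $O(\beta)$. Then the entries of $W$ are $O(\beta)$. By (A.6), the residual is zero and the shape is

$$\mu\,(I+W^\top W/N)^{1/2}=\mu+O(\beta^2).$$

If $\mu$ is interior to $\mathcal U$ and $\beta$ is a small constant, the shape lies in $\mathcal U$. Squared distances are Lipschitz on bounded sets, so two such networks satisfy

$$D^\star_{ij}\gtrsim\rho^{-1/2}\max_{s,t}\big|(D^{(i)}_{st})^2-(D^{(j)}_{st})^2\big|. \tag{A.7}$$

Below, $N$ is always at most a small multiple of $\epsilon^{-2}\le n$, so the construction is available.

**Lower bound in (c).** We use Theorem 6 of Rao and Yehudayoff (2022). It gives a constant $\alpha_0>0$ with the following property. Let $N$ be large and even, and let $j<\alpha_0\sqrt N$ be positive and even. If two parties hold $u,v\in\{\pm1\}^N$ with $\langle u,v\rangle=\pm j$, then finding the sign with probability $2/3$ takes at least $N/2$ bits. We choose $j\asymp\sqrt N$ and put $\theta=j/N$.

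Let $a_t,b_t$ be the values at $\mu^0_t$ of nonconstant affine functions defining the two hyperplanes, so that $a_tb_t=0$. Build a network from $\mu^0_t$ and

$$y_t=\beta(a_tu+b_tv).$$

Each machine can be simulated by one of the two parties. Build two more networks from fixed public pairs with inner products $j$ and $-j$. The first network has the same $D$ as the one with the matching sign.

Since $\mu^0$ has rank $r$, there are $s,t$ with $a_s\ne0$ and $b_t\ne0$. The two possible values of $D_{st}^2/\rho$ differ by $4\beta^2\theta|a_sb_t|$. By (A.7), the separation (2.2) holds for some $N\asymp\epsilon^{-2}$. The partition reveals the sign, so the cost is $\Omega(\epsilon^{-2})$.

**Lower bound in (b).**

*Step 1: A rational shape.* Write the quadric through $\mu^0$ as $H=Q^\top\Sigma Q$, with $Q$ invertible and $\Sigma$ diagonal with entries in $\{0,\pm1\}$. Both signs occur, since otherwise $H$ would annihilate the spanning set $\{\ell_t\}$. Rational points are dense in spheres, and hence in the cone $\{x:x^\top\Sigma x=0\}$.

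Replace $Q$ by a nearby rational $Q'$, and each $Q\ell_t$ by a nearby rational point $x_t$ of the cone. Rescale each $Q'^{-1}x_t$ to have first coordinate one, and center the resulting points. This gives a rational shape $\mu$ of rank $r$, interior to $\mathcal U$, that lies on a rational quadric.

One player will simulate all machines, in all three networks, that have a given point $\mu_t$. From now on $t$ runs over the distinct points. After multiplying by a common denominator, the $\ell_t$ are pairwise non-proportional integer vectors. There is a nonzero symmetric integer matrix $H$ with $\ell_t^\top H\ell_t=0$ for all $t$. The $\ell_t$ span, so after relabeling $\ell_1^\top H\ell_2\ne0$.

*Step 2: A hard distribution.* Fix an integer basis of the linear relations among the $\ell_t$. Let $R\ge2$ bound the absolute coordinate sums of these relations and of the $\ell_t$. For an odd prime $p$, let $\langle x\rangle$ be the representative of $x\in\mathbb F_p$ in $(-p/2,p/2)$. Define

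$$\Omega=\{z\in\mathbb F_p^{r+1}:|\langle\ell_t\cdot z\rangle|<p/R\text{ for all }t\}.$$

This set contains all integer vectors with entries of modulus below $p/R^2$. Its density is therefore at least $\zeta=R^{-2(r+1)}$, independently of $p$.

For $z\in\Omega$, the integers $\langle\ell_t\cdot z\rangle$ satisfy every basic relation exactly, since the relevant sum is a multiple of $p$ of modulus below $p$. They are therefore the values of a real affine function at the $\mu_t$.

For $z\in\Omega^N$, give player $t$ the vector $v_t\in\mathbb Z^N$ obtained coordinatewise in this way. Put

$$\chi(z)=\exp\big(2\pi i\|v_1-v_2\|^2/p\big).$$

Take $\vartheta$ from Lemma A.2 below, and fix a prime $p\ge p_0$ with $p^{-\vartheta}\le\zeta/2$. The indicator of $\Omega^N$ is a product of functions of the individual forms. So for all 1-bounded $f_t$,

$$\Big|\mathbb E_{z\in\Omega^N}\,\chi(z)\prod_tf_t(v_t)\Big|\le\zeta^{-N}p^{-\vartheta N}\le2^{-N}. \tag{A.8}$$

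*Step 3: The reduction.* Associate with $z$ the network built from $\mu_t$ and $y_t=\beta v_t/p$. Call the integer array $(\|v_s-v_t\|^2)_{s,t}$ the *type* of $z$. Equal types give equal $D$. By (A.7), different types give $D^\star\gtrsim\sqrt\rho/N$. So (2.2) holds between different types for some $N\asymp1/\epsilon$.

There are at most $N^C$ types. Let $\mathcal Y$ be a most likely type class, with probability $\pi_0\ge N^{-C}$, and fix $z^0\in\mathcal Y$.

Given a clustering protocol of cost $\mathsf b$, run it on the networks of $(z^0,z,z')$. Output $+1$ if it groups the first two networks, and $-1$ otherwise. When exactly one of $z,z'$ lies in $\mathcal Y$, this identifies which one with probability at least $3/4$.

Symmetrize this procedure: with probability $1/2$, swap $z$ and $z'$ and negate the output. Then take the majority of an odd number $h=O(\log N)$ of independent runs. The expected output $\psi$ satisfies $\psi(z,z')=-\psi(z',z)$ for all inputs. For a suitable $h$, it also satisfies $\psi(z,z')\le-1+\pi_0/2$ when $z\notin\mathcal Y$ and $z'\in\mathcal Y$.

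Let $\varphi(z)=1+\mathbb E_{z'\in\mathcal Y}\psi(z,z')$. By antisymmetry, $\varphi$ has mean one on $\mathcal Y$. Off $\mathcal Y$, we have $0\le\varphi\le\pi_0/2$. Since $\chi$ is constant on $\mathcal Y$,

$$|\mathbb E\,\varphi\chi|\ge\pi_0/2.$$

Now fix $z'$ and all randomness, including that used to sample the graphs. The indicator of each transcript is a product $\prod_tf_t(v_t)$, and there are at most $2^{h\mathsf b}$ transcripts. By (A.8),

$$|\mathbb E\,\varphi\chi|\le2^{h\mathsf b+1-N}.$$

Hence $h\mathsf b\ge N-O(\log N)$, and $\mathsf b\gtrsim N/\log N$. $\square$

It remains to prove the exponential sum bound. Write $V=\mathbb F_p^N$ and $e(x)=\exp(2\pi ix/p)$. For $z\in V^q$ and $\ell\in\mathbb Z^q$, write $\ell z=\sum_j\ell^{(j)}z_j\in V$. Let $\Delta_hf(x)=f(x+h)\overline{f(x)}$. The Gowers norms are

$$\|f\|_{U^k}^{2^k}=\mathbb E_{x,h_1,\dots,h_k}\Delta_{h_1}\cdots\Delta_{h_k}f(x),$$

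and they are nondecreasing in $k$.

We use two known results. Both concern linear forms $\phi_0,\dots,\phi_K$ over $\mathbb F_p$ and the average $\mathcal I=\mathbb E_z\prod_if_i(\phi_iz)$ of 1-bounded functions on $V$.

**(I)** If the forms are pairwise non-proportional, then $|\mathcal I|\le\|f_i\|_{U^K}$ for every $i$ (Gowers and Wolf, 2010, Theorem 2.3).

**(II)** Suppose $\phi_0$ lies in the span of the other forms, but $\phi_0^{\otimes2}$ does not lie in the span of their tensor squares. Suppose also that $\phi_0^{\otimes s},\dots,\phi_K^{\otimes s}$ are linearly independent for every $s\ge3$. Then $|\mathcal I|\le\|f_0\|_{U^2}^{\vartheta'}$. Here $\vartheta'>0$ depends only on $K$ and on a bound for integer representatives of the coefficients, and not on $p$ or $N$ (Manners, 2021, Theorem 1.1.8, with the constant of Theorem 1.1.5).

**Lemma A.2.** Let $\ell_1,\dots,\ell_T\in\mathbb Z^q$ be pairwise non-proportional, and put $\ell_0=\ell_1-\ell_2$. Suppose a symmetric integer matrix $H$ has $\ell_t^\top H\ell_t=0$ for all $t\ge1$ and $\ell_1^\top H\ell_2\ne0$. There are $\vartheta>0$ and $p_0$ such that, for all primes $p\ge p_0$, all $N$ and all 1-bounded $f_t$,

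$$\Big|\mathbb E_{z\in V^q}\,e(\ell_0z\cdot\ell_0z)\prod_{t=1}^Tf_t(\ell_tz)\Big|\le p^{-\vartheta N}.$$

*Proof.* Take $p>2^{T+3}$ so large that $\ell_0^\top H\ell_0=-2\ell_1^\top H\ell_2$ is nonzero modulo $p$ and $\ell_0,\dots,\ell_T$ are pairwise non-proportional modulo $p$.

Call $g(x)=e(a\,x\cdot x+\xi\cdot x+a')$ a *chirp* if $a\neq0$. All its Fourier coefficients have modulus $p^{-N/2}$, so $\|g\|_{U^2}=p^{-N/4}$.

Let $\mathcal C$ be the convex hull of the functions

$$x\mapsto\mathbb E_{h\in V^3}\prod_{\omega\in\{0,1\}^3\setminus\{0\}}f_\omega(x+\omega\cdot h),\qquad f_\omega\text{ 1-bounded}. \tag{A.9}$$

The class $\mathcal C$ is closed under conjugation, translation and the substitution $x\mapsto2x$. It is also closed under products: write the variables of the second factor as $h'=h+s$, and average over $s$ last.

Let $\mathcal A_j$ consist of the functions

$$F(z)=g(\ell_0z)\prod_{t=1}^Tf_t(\ell_tz),$$

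where $g$ is a chirp, all $f_t$ are 1-bounded, and $f_1,\dots,f_j\in\mathcal C$. Put $S_j=\sup_{F\in\mathcal A_j}|\mathbb EF|$. We must bound $S_0$. We show first that $S_j\ge S_{j-1}^C$, with $C$ depending only on $T$, and then that $S_T$ is small.

*Step 1: A large Gowers norm.* Fix $j$, and let $\mathcal A'$ consist of the members of $\mathcal A_{j-1}$ with $f_j=1$. For $F\in\mathcal A'$, define

$$\mathcal PF(x)=\mathbb E[F(z)\mid\ell_jz=x].$$

For any 1-bounded $f_j$, the Cauchy–Schwarz inequality and (I) give

$$|\mathbb E\,F(z)f_j(\ell_jz)|^2\le\mathbb E|\mathcal PF|^2=\mathbb E\,F(z)\overline{\mathcal PF(\ell_jz)}\le\|\mathcal PF\|_{U^T}.$$

Thus $\sup_{\mathcal A'}\|\mathcal PF\|_{U^{k}}\ge S_{j-1}^2$ for $k=\max\{T,3\}$.

*Step 2: Lowering the degree.* Let $3\le k<T$ and $F\in\mathcal A'$. Put $f=\mathcal PF$ and $\nu=\|f\|_{U^{k+1}}^{2^{k+1}}$. We find $F'\in\mathcal A'$ with $\|\mathcal PF'\|_{U^k}\ge\nu$.

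For $h\in V^k$, let $b(h)=\mathbb E_x\Delta_{h_1}\cdots\Delta_{h_k}f(x)$. Then $\mathbb E|b|^2=\nu$. As a function of any one $h_i$, $b$ is the autocorrelation of a 1-bounded function. It therefore has nonnegative Fourier coefficients with sum at most one, and so do its powers. Define

$$J_i=\mathbb E_h\,b(2h)\,\overline{b(h_1,\dots,h_i,2h_{i+1},\dots,2h_k)}^{\,2^i},\qquad0\le i\le k,$$

so that $J_0=\nu$.

To compare $J_i$ with $J_{i+1}$, fix all variables except $y=h_{i+1}$ and expand

$$b(2h)=\sum_\xi u(\xi)e(2\xi\cdot y),\qquad b(h_1,\dots,h_i,y,2h_{i+2},\dots,2h_k)^{2^i}=\sum_\xi v(\xi)e(\xi\cdot y).$$

The average over $y$ in $J_i$ is $\sum u(\xi)v(\xi)$. The average over $y$ in $J_{i+1}$ is

$$\sum_\xi u(\xi)(v*v)(2\xi)\ge\sum_\xi u(\xi)v(\xi)^2\ge\Big(\sum_\xi u(\xi)v(\xi)\Big)^2,$$

because $u,v\ge0$ and $\sum u\le1$. Jensen's inequality gives $J_{i+1}\ge J_i^2$, and hence $J_k\ge\nu^{2^k}$.

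For $a=(a_0,\dots,a_{2^k})\in V^{2^k+1}$, set

$$f_a(x)=f(2x+a_0)\prod_{i=1}^{2^k}\overline{f(x+a_i)}.$$

Averaging over the independent shifts gives

$$\mathbb E_a\|f_a\|_{U^k}^{2^k}=\mathbb E_h\,b(2h)\overline{b(h)}^{\,2^k}=J_k.$$

So $\|f_a\|_{U^k}\ge\nu$ for some $a$. For $w_0,\dots,w_{2^k}\in V^q$, set

$$F_w(z)=F(2z+w_0)\prod_{i=1}^{2^k}\overline{F(z+w_i)}.$$

The quadratic coefficient of the chirp is multiplied by $4-2^k$, which is nonzero in $\mathbb F_p$. By the closure properties of $\mathcal C$, we have $F_w\in\mathcal A'$.

Draw the $w_i$ independently and uniformly subject to $\ell_jw_i=a_i$. Then $\mathbb E_wF_w(z)=f_a(\ell_jz)$, so $\mathbb E_w\mathcal PF_w=f_a$. By the triangle inequality, some $F'=F_w$ has $\|\mathcal PF'\|_{U^k}\ge\nu$.

*Step 3: Replacing one function.* Iterating Step 2 gives $\sup_{\mathcal A'}\|\mathcal PF\|_{U^3}\ge S_{j-1}^C$. By the definition of the $U^3$ norm,

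$$\|\mathcal PF\|_{U^3}^8=\mathbb E_x\mathcal PF(x)f^*(x)=\mathbb E_zF(z)f^*(\ell_jz)$$

for a function $f^*$ of the form (A.9). The last integrand lies in $\mathcal A_j$. Hence $S_j\ge S_{j-1}^{8C}$.

*Step 4: Bounding $S_T$.* By convexity, we may assume that each $f_t$ has the form (A.9), with its own variables $h^{(t)}\in V^3$. Then $\mathbb EF$ is an average $\mathcal I$ for the $7T+1$ forms

$$\ell_0z,\qquad\ell_tz+\omega\cdot h^{(t)}\quad(t\in[T],\ \omega\ne0),$$

with the chirp $g$ attached to $\ell_0$. We check the hypotheses of (II).

- Each $\ell_tz$ equals $(\ell_tz+h_1^{(t)})+(\ell_tz+h_2^{(t)})-(\ell_tz+h_1^{(t)}+h_2^{(t)})$. So $\ell_0$ lies in the span of the other forms.
- If $\ell_0^{\otimes2}$ were in the span of the other tensor squares, setting every $h^{(t)}=0$ would put it in the span of the $\ell_t^{\otimes2}$. Pairing with $H$ gives a contradiction.
- Consider a relation among $s$th tensor powers, $s\ge3$, with coefficients $c_0$ and $c_{t,\omega}$. For nonempty $I\subseteq\{1,2,3\}$, evaluate it on an $s$-tuple of coordinate vectors of $h^{(t)}$ whose index set is exactly $I$. This gives $\sum_{\omega\supseteq I}c_{t,\omega}=0$. Downward induction on $|I|$ shows that all $c_{t,\omega}$ vanish, and then $c_0=0$.

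So (II) gives $S_T\le p^{-\vartheta'N/4}$. Together with Step 3, this gives $S_0\le p^{-\vartheta N}$ for some $\vartheta>0$ independent of $p$ and $N$. $\square$

### A.4 Proof of Theorem 3

**Upper bound.** If $\sigma\ge\kappa$, use Proposition 1 with $k\asymp\epsilon^{-2}$. Otherwise use Theorem 1 with $\tau=2\sigma$ and $k\asymp\sigma^2/(\kappa\epsilon)^2$. In both cases $\eta$ is a small multiple of $\epsilon$, provided $c_2$ is small and $C_2$ and the constant in $k$ are large. Exact recovery follows as in Section A.3.

**Lower bound.** Put $x=4\kappa\le1/4$ and $h=\min\{1/2,\sigma/(8\kappa)\}$. If $h/\epsilon$ is bounded, the claim says only that some communication is needed, which is clear. Otherwise, take $u,v$ as in the proof of Theorem 2(c), with $\langle u,v\rangle/N=\pm\theta$ and $\theta\asymp N^{-1/2}$, $\theta\le1/10$. Use (A.6) with the public points $\mu_t$ set to zero and

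$$y_1=u,\qquad y_2=(1-x)u,\qquad y_t=hv\quad(t\ge3).$$

Each machine can again be simulated by one party. The resulting shape $\mu$ is the first principal component of the points $y_t/\sqrt N$.

*The residual.* The second point is within $xh$ of the line through the others. The best-fitting line therefore has total squared error at most $x^2h^2$, and

$$0\le D_{st}^2/\rho-|\mu_s-\mu_t|^2\le2x^2h^2\le\sigma^2 .$$

*The gap.* The last display shows that the range of $\mu$ lies in $[0.9,1.2]$. It also shows that $\mu$ has three distinct values, with both gaps at least $x/\sqrt2$. Let $\lambda$ be the relative position of the middle value, so that $\lambda(1-\lambda)\ge x/4=\kappa$.

Let $\ell_-,\ell_+$ correspond to the two extreme values, and suppose $|\ell_t^\top H\ell_t|\le1$ for all $t$. Expanding at the middle value gives

$$2\lambda(1-\lambda)|\ell_-^\top H\ell_+|\le1+\lambda^2+(1-\lambda)^2\le2 .$$

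Every $\ell_s^\top H\ell_t$ is a convex combination of $\ell_-^\top H\ell_-$, $\ell_-^\top H\ell_+$ and $\ell_+^\top H\ell_+$. So $\kappa(\mu)\ge\lambda(1-\lambda)\ge\kappa$, and $\mu\in\mathcal U_\kappa$.

*The separation.* Let $a$ and $b$ be the centered versions of $(1,1-x,0,\dots,0)$ and $(0,0,1,\dots,1)$. Then

$$B/\rho=aa^\top+h^2bb^\top\pm h\theta(ab^\top+ba^\top).$$

The product of the two leading eigenvalues is $h^2(1-\theta^2)(\|a\|^2\|b\|^2-\langle a,b\rangle^2)$ for either sign. Their sum differs between the two signs by

$$4h\theta|\langle a,b\rangle|=4h\theta(2-x)(T-2)/T\ge2h\theta .$$

The top eigenvalue, which is $\|\mu\|^2$, therefore differs by at least $2h\theta$. Hence $D^\star\gtrsim\sqrt\rho\,h\theta$, and (2.2) holds for some $N\asymp h^2/\epsilon^2$.

Adding two public reference networks, as in the proof of Theorem 2(c), shows that the cost is $\Omega(N)$. Since $h\asymp\min\{1,\sigma/\kappa\}$, this is the stated bound. $\square$
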